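\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pos}{\operatorname{pos}}

\begin{document}

\title[A tight lower bound for the gas station problem]{A tight lower bound on linear and $(\min,+)$ programs for the gas station problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gas station problem asks for the cheapest way to drive between two of $n$ stations, each selling fuel at its own price, with at most $\Delta$ refuelling stops. Once the distances are sorted, an algorithm of Papadopoulos and Christofides solves it in $O(\Delta n^2)$ steps without branching on the prices.

We show that this is best possible, up to a constant factor, among $(\min,+)$ programs in the prices. More generally, for all $6 \leqslant \Delta \leqslant n/4$ we construct a tree of maximum degree three for which every linear program that takes the prices as its objective and returns the exact cost needs $\Omega(\Delta n^2)$ inequalities. The same bound holds on a general metric even if the order of the prices is known in advance, and on a path if the stops carry fees. No complexity hypothesis is used.
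\end{abstract}

\maketitle

\section{Introduction}

In many route planning problems one part of the data is stable and another is not. The roads of a country stay the same for years, while the price of fuel changes daily. We may then be willing to spend a lot of effort on the road map, if this yields a short calculation that turns each day's prices into the cost of the best journey. In this paper we determine how short such a calculation can be, in two standard models, for the gas station problem of Khuller, Malekian and Mestre~\cite{KMM}.

A \textbf{network} consists of a set $V$ of $n$ stations, a metric $d$ on $V$, two distinct stations $s,t$ and a tank capacity $U$. Driving from $u$ to $v$ burns $d(u,v)$ units of fuel, and a unit bought at $v$ costs $c(v)>0$. The car starts at $s$ with no fuel and must reach $t$ after refuelling at most $\Delta$ times, the purchase at $s$ included. We fix the network and $\Delta$, and write $C(c)$ for the least possible cost as a function of the price vector $c$.

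We consider two ways of computing this function. Both may depend in an arbitrary manner on the network and on $\Delta$.

The first is a \textbf{$(\min,+)$ program}. This is a sequence of functions of $c$, called gates, the last of which is the output. Each gate is a linear form in $c$ with arbitrary real coefficients, or a non-negative linear combination of earlier gates, or the minimum of two earlier gates. The size of the program is the number of minimum gates. All other gates are free.

The second is a \textbf{linear formulation}. This is a linear program
\[ \min\{c \cdot \pi(\xi) : \xi \in Q\}, \]
where the polyhedron $Q$ and the affine map $\pi$ into $\mathbb{R}^V$ do not depend on $c$. Its size is the number of inequalities defining $Q$. Variables and equations are free. Up to an additive $n$, the least size is the extension complexity of the dominant of the convex hull of the feasible purchase vectors.

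Unless stated otherwise, a program or formulation must return $C(c)$ for every positive $c$. Every $(\min,+)$ program gives a linear formulation of twice its size (Lemma~\ref{DPtoLP}).

The algorithm of~\cite{KMM} takes $O(\Delta n^2\log n)$ steps. Papadopoulos and Christofides~\cite{PC} improved this to $O(\Delta n^2+n^2\log n)$, where the second term is spent on sorting distances. The rest of their algorithm only adds multiples of prices to earlier values and takes minima. Which minima it takes, and which of its entries are infinite, is decided by the network alone. So their proof shows that every network has a $(\min,+)$ program, and hence a linear formulation, of size $O(\Delta n^2)$.

They also ask what can be done on particular classes of graphs, noting that without the limit on the stops a path can be handled in linear time~\cite{LGR}. Call a tree a \textbf{comb} if it is obtained from a path by attaching at most one pendant edge to each vertex. We show that in both models combs are already as hard as any network.

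\begin{theorem}\label{Main}
For all $6 \leqslant \Delta \leqslant n/4$ there is a network whose metric is that of an $n$-vertex comb with integer edge lengths $O(n^2)$, and for which every linear formulation and every $(\min,+)$ program has size $\Omega(\Delta n^2)$.
\end{theorem}

All implied constants are absolute. The refuelling rule of~\cite{KMM} compares the prices at consecutive stops, so one might hope to gain something by sorting the prices before choosing the program. On general networks this does not help.

\begin{theorem}\label{Sorted}
For all $6 \leqslant \Delta \leqslant n/4$ there is a network with stations $u_1,\ldots,u_n$ for which every linear formulation and every $(\min,+)$ program has size $\Omega(\Delta n^2)$, even if it only has to be correct when $0<c(u_1)<\cdots<c(u_n)$.
\end{theorem}

It is suggested in~\cite{PC} that the time spent on the journey could be charged as well. A simple way to do this is to pay a fee $f(v) \geqslant 0$ for refuelling at $v$. The two models then take $(c,f)$ as their input in place of $c$, and even a path becomes hard.

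\begin{theorem}\label{Path}
Let $4 \leqslant \Delta \leqslant n/4$. Consider the $n$-vertex path with unit edge lengths, ends $s,t$ and capacity $U \geqslant n$. For the problem with fees, the smallest linear formulation and the smallest $(\min,+)$ program both have size $\Theta(\Delta n^2)$.
\end{theorem}

This last problem is uncapacitated lot-sizing with unit demands and at most $\Delta$ set-ups. Without the limit it is a shortest path problem, with a formulation of size $O(n^2)$. Aghezzaf and Wolsey~\cite{AW} showed that if the production costs are non-increasing, then the number of set-ups can be prescribed by adding a single constraint to the convex hull. By Theorem~\ref{Path}, for general costs a limit on the set-ups multiplies the size by $\Omega(\Delta)$.

We know of no earlier superquadratic lower bound for the gas station problem in either model. The closest results concern shortest paths with a bounded number of edges. Kociumaka and Polak~\cite{KP} proved that the Bellman--Ford algorithm is essentially optimal for this problem under the APSP hypothesis, which Alman and Vassilevska Williams~\cite{AV} have since refuted. Jukna and Schnitger~\cite{JS} proved an unconditional bound matching Bellman--Ford for $(\min,+)$ switching networks, a weaker model than either of ours. For linear programs, a near-cubic bound has recently been given for the spanning tree polytope~\cite{ST}. In all these cubic or near-cubic bounds there are $\Theta(n^2)$ variable edge weights. Here only $n$ numbers vary, and the bound can be as large as the cube of the dimension. A fooling set argument cannot give more than about its square~\cite{FKPT}.

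Our proof uses the rectangle covering method of Yannakakis~\cite{Y}. We also borrow from~\cite{KP} the idea of using the number of stops to carry an index from the beginning of a journey to its end. Finally we use the sunflower lemma, a familiar tool for lower bounds since the work of Razborov~\cite{R}. We stress that our theorems concern exact computation in the two models above. They are not bounds on the running time of arbitrary algorithms.

Theorem~\ref{Main} is proved in the next section, and the other two theorems in Section~\ref{Others}.

\section{Proof of Theorem~\ref{Main}}

We first check that it is enough to treat linear formulations. This is known, see Martin, Rardin and Campbell~\cite{MRC} and, in this generality, Hertrich and Loho~\cite[Theorem~3.1]{HL}. We include the short proof.

\begin{lemma}\label{DPtoLP}
For every $(\min,+)$ program of size $m$ there is a linear formulation of size $2m$ with the same value at every $c$.
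\end{lemma}

\begin{proof}
Take a variable $\xi_h$ for each gate $h$. For each gate $h=\min(h',h'')$ take two more variables $\xi'_h,\xi''_h \geqslant 0$ with $\xi'_h+\xi''_h=\xi_h$. Say that this gate sends $\xi'_h$ to $h'$ and $\xi''_h$ to $h''$, and that a gate $h=\sum_i \mu_ih_i$ sends $\mu_i\xi_h$ to $h_i$. We require that $\xi_h=1$ for the output gate, and that for every other gate $\xi_h$ is the total amount sent to $h$. Multiplying these equations by $h(c)$ and adding them gives
\[ \sum_{h \text{ a linear form}} \xi_h h(c) = \operatorname{output}(c) + \sum_{h \text{ a minimum}} \Bigl[\xi'_h\bigl(h'(c)-h(c)\bigr)+\xi''_h\bigl(h''(c)-h(c)\bigr)\Bigr]. \]
The left hand side has the form $c \cdot \pi(\xi)$ and is our objective. The last sum is non-negative. It vanishes if we go through the gates backwards and let each minimum gate send all of $\xi_h \geqslant 0$ to its smaller argument.
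\end{proof}

A \textbf{route} $R$ is a sequence of distinct stations $s=u_1,\ldots,u_r,u_{r+1}=t$. Its stops are $u_1,\ldots,u_r$ and its legs are the pairs $u_iu_{i+1}$. Its \textbf{purchase vector} $g(R) \in \mathbb{R}^V$ has entry $d(u_i,u_{i+1})$ at each stop $u_i$ and is zero elsewhere. Its cost is $c \cdot g(R)$. In all our networks $U$ is at least the largest distance, and then only routes matter.

\begin{lemma}\label{Routes}
If $U$ is at least the largest distance, then $C(c)$ is the least cost of a route with at most $\Delta$ stops. The same holds with fees, if the fees of its stops are added to the cost of a route.
\end{lemma}

\begin{proof}
Every route can be driven. Conversely, take any journey, end it at its first arrival at $t$, and keep only those stops $u_1,\ldots,u_r$ which are strictly cheaper than all earlier ones. Put $u_{r+1}=t$. Between $u_i$ and $u_{i+1}$ the car burns at least $d(u_i,u_{i+1})$ units, all bought at a price of at least $c(u_i)$. So the route $u_1,\ldots,u_{r+1}$ costs no more than the journey.
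\end{proof}

The hardness of all our networks comes from a single polytope. Write $[k]=\{1,\ldots,k\}$ and let $e_1,e_2,\ldots$ be the standard basis vectors. For $(x,y,z)$ in the box $B=[n_1]\times[n_2]\times[n_3]$ define
\[ \tau(x,y,z) = (e_x,\; y e_x,\; e_y,\; z e_y,\; e_z,\; x e_z) \in \mathbb{R}^{2n_1+2n_2+2n_3}. \]
One should think of $ye_x$ as fuel bought at the $x$-th station of one group in order to reach the $y$-th station of the next.

\begin{lemma}\label{Core}
Let $Q$ be a polyhedron defined by $m$ inequalities and any number of equations. If an affine map takes $Q$ onto the convex hull of $\tau(B)$, then $m+1 \geqslant 10^{-7}n_1n_2n_3$.
\end{lemma}

\begin{proof}
Coordinates of triples are indexed modulo $3$. Call $F:B\to\mathbb{R}$ \textbf{valid} if it is non-negative and has the form
\[ F(q)=\sum_{i=1}^3 \bigl(\alpha_i(q_i)+\beta_i(q_i)\,q_{i+1}\bigr) \]
for some functions $\alpha_i,\beta_i$. Such an $F$ is a linear function of $\tau(q)$, so it lifts to a non-negative affine function $\widetilde F$ on $Q$.

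\smallskip
\emph{Step 1: A covering.} For each $q \in B$ fix a point $\xi_q \in Q$ which is mapped to $\tau(q)$. For $j \in [m]$ let $A_j$ be the set of all $q$ such that $\xi_q$ satisfies the $j$-th inequality strictly, and let $A_0=B$. We claim that
\begin{equation}\label{cover}
\text{if $F$ is valid and $F(p)>0$, then $F$ is positive on the whole of some $A_j$ containing $p$.}
\end{equation}
If $\widetilde F$ has no zero on $Q$, take $j=0$. Otherwise its zeros form a face of $Q$, which is obtained by turning some of the inequalities into equations. Since $\xi_p$ is not in this face, it satisfies one of these inequalities, say the $j$-th, strictly. Then $p \in A_j$, and no $\xi_q$ with $q \in A_j$ is in the face.

\smallskip
\emph{Step 2: A random valid function.} Fix $p \in B$. We call the pairs $(i,j)$ with $j \in [n_i]$ elements, and identify $q \in B$ with the set of its three elements $(i,q_i)$. Each element $(i,j)$ receives one of the following types, which says whether it is marked and gives it a slope $\sigma(i,j)$.
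\begin{itemize}
\item[(I)] Unmarked, with slope $-1$.
\item[(II)] Unmarked, with slope $1$.
\item[(III)] Marked, with slope $1$ if $i\in\{1,2\}$ and slope $0$ if $i=3$.
\end{itemize}
The three elements of $p$ receive type (I). Every other element $(i,j)$ chooses its type independently and uniformly, from all three types if $i=1$ or $j>p_i$, and from the first two otherwise. Writing $\delta=q-p$, we define
\[ F_p(q) = 1-\#\{\text{marked elements of } q\}+\sum_{i=1}^3 \bigl(|\delta_{i+1}|+\sigma(i,q_i)\,\delta_{i+1}\bigr). \]
This has the required form, since $|\delta_{i+1}|$ depends only on $q_{i+1}$. Also $F_p(p)=1$. (The summands, with their freely chosen slopes, resemble the slacks of the $(\ell,S)$-inequalities of lot-sizing~\cite{BVW}.)

The $i$-th summand is a non-negative integer. For slope $-1$, $1$ or $0$ it vanishes exactly when $\delta_{i+1} \geqslant 0$, $\delta_{i+1} \leqslant 0$ or $\delta_{i+1}=0$ respectively. Suppose that the $i$-th and $(i+1)$-st elements of $q$ are both marked. If $i \in \{1,2\}$, then the slope is $1$ and $\delta_{i+1}>0$. If $i=3$, then the slope is $0$ and $\delta_1 \neq 0$. In both cases the $i$-th summand is at least $1$. So two marked elements make the sum at least $1$, and three make it at least $3$. Hence $F_p$ is always valid.

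\smallskip
\emph{Step 3: The zeros of $F_p$.} Write $p \to q$ if $\delta=q-p$ satisfies both of the following conditions.
\begin{itemize}
\item[(a)] There is no $i$ with $\delta_i=0$ and $\delta_{i+1}<0$.
\item[(b)] At least one of the following holds:
\[ \text{(b1) } \delta_1 \neq 0,\ \delta_2 \leqslant 0; \qquad \text{(b2) } \delta_2>0,\ \delta_3 \leqslant 0; \qquad \text{(b3) } \delta_3>0,\ \delta_1=0. \]
\end{itemize}
If $p \to q$, then $F_p(q)=0$ with probability at least $1/27$. Indeed, if (b$i$) holds, then type (III) is available to $(i,q_i)$ and makes the $i$-th summand vanish. For each other element of $q \setminus p$, one of the types (I) and (II) makes its summand vanish. For the elements of $q \cap p$ the summand vanishes by (a). With these at most three choices $q$ has exactly one marked element, and so $F_p(q)=0$.

We claim that for any distinct $p,q$ we have $p \to q$ or $q \to p$. Exchanging $p$ and $q$ changes the sign of $\delta$. If $\delta$ has no zero coordinate, choose the sign so that $\delta_2<0$. Then (a) and (b1) hold. Otherwise there is exactly one $i$ with $\delta_{i-1}=0 \neq \delta_i$. Choose the sign so that $\delta_i>0$, which gives (a).
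\begin{itemize}
\item If $i=1$, then (b1) holds when $\delta_2 \leqslant 0$ and (b2) holds when $\delta_2>0$.
\item If $i=2$, then (b2) holds when $\delta_3 \leqslant 0$ and (b3) holds when $\delta_3>0$.
\item If $i=3$, then (b3) holds when $\delta_1=0$ and (b1) holds when $\delta_1 \neq 0$.
\end{itemize}

\smallskip
\emph{Step 4: Counting.} For $A \subseteq B$ and $p \in A$, let $w_A(p)$ be the probability that $F_p$ is positive on the whole of $A$. Put $\gamma=26/27$. We claim that for each integer $r \geqslant 1$, at most $48r^3$ triples $p \in A$ have $w_A(p)>\gamma^r$.

The sunflower lemma of Erd\H{o}s and Rado~\cite{ER} says that among more than $3!\,(2r)^3=48r^3$ sets of size three there are $2r+1$ whose pairwise intersections are all equal. So if the claim fails, we find $2r+1$ such triples in $A$, each with $w_A>\gamma^r$. Every two of them are joined by an arrow, so one of them, say $p$, has $p \to q$ for $r$ of the others. The event $F_p(q)=0$ depends only on the types of the elements of $q \setminus p$, and these $r$ sets are pairwise disjoint. So the $r$ events are independent and $w_A(p) \leqslant \gamma^r$, a contradiction.

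It follows that for every $A \subseteq B$,
\[ \sum_{p \in A} w_A(p) = \int_0^1 \#\{p \in A: w_A(p)>\rho\}\,d\rho \leqslant \sum_{r \geqslant 1} 48r^3(\gamma^{r-1}-\gamma^r) \leqslant \frac{48 \cdot 6}{(1-\gamma)^3}<10^7. \]
On the other hand, \eqref{cover} applies to every outcome of $F_p$. So for each $p$ the numbers $w_{A_j}(p)$ with $p \in A_j$ add up to at least $1$. Summing over $p$ gives $|B| \leqslant 10^7(m+1)$.
\end{proof}

\begin{corollary}\label{Cor}
Let $U$ be at least the largest distance and let $c^*$ be a positive price vector. Suppose that, at these prices, the cheapest routes with at most $\Delta$ stops form a family $(R_q)_{q \in B}$, and that some linear map takes $g(R_q)$ to $\tau(q)$ for every $q$. Then every linear formulation which is correct in a neighbourhood of $c^*$ has size at least $10^{-7}|B|-1$.
\end{corollary}

\begin{proof}
For a non-empty polyhedron $K$ put $h_K(c)=\inf_{g \in K} c \cdot g$. A point $g$ belongs to $K$ and minimises $c^* \cdot g$ there if and only if the concave function $h_K(c)-c \cdot g$ has a maximum of value $0$ at $c^*$. A local maximum of a concave function is global. So the face of $K$ which is optimal for $c^*$ is determined by the values of $h_K$ near $c^*$.

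By Lemma~\ref{Routes}, these values are the same for $\pi(Q)$ as for the convex hull of the purchase vectors of all routes with at most $\Delta$ stops. Hence the optimal face of $\pi(Q)$ is the convex hull of the $g(R_q)$. Now add the equation $c^* \cdot \pi(\xi)=C(c^*)$ to $Q$ and apply Lemma~\ref{Core}.
\end{proof}

We now construct the comb. Put
\[ k=\Delta-5, \quad N=\lfloor (n-3k)/8 \rfloor, \quad \lambda=20n, \quad H=100n^2, \quad D=1400n^2, \quad \theta=1-1/H. \]
Then $k \geqslant \Delta/6$, $N \geqslant n/32$ and $D+2H=4\lambda^2$.

We lay the main path along the real line. A vertex of position $a$ and depth $0$ is the point $a$ of this path. A vertex of position $a$ and depth $b>0$ is joined to the point $a$ by a pendant edge of length $b$. The following table lists the important vertices, together with a first price vector $c$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c|c}
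\text{vertex} & \text{range} & \text{position} & \text{depth} & \text{price} \\ \hline
s_i & i \in [k] & i & 0 & 16(1+\theta^{i-1}) \\
v^0_i & i \in [k] & i & H & 16 \\
v^1_i & i \in [N] & D+2\lambda i & H & 4(2-i/\lambda) \\
v^2_i & i \in [N] & 2D+6\lambda i-i^2 & H-2\lambda i+i^2 & 4 \\
v^3_i & i \in [N] & 3D+2\lambda i & H & 2-i/\lambda \\
v^4_i & i \in [N] & 4D+6\lambda i-i^2 & H-2\lambda i+i^2 & 1 \\
t_i & i \in [k] & 5D+i & 0 & 1
\end{array}
\]
We take $s=s_1$ and $t=t_k$, and write $L_h$ for the set of all $v^h_i$. The $4N$ points at which $L_1,\ldots,L_4$ are attached are also vertices. To have exactly $n$ vertices we extend the path beyond $t$ by at most seven unit edges. All these further vertices have price $33$. The capacity $U$ is any number which is at least the diameter.

The positions in $L_h$ increase strictly with $i$ and lie between $hD$ and $hD+120n^2$. The depths lie between $60n^2$ and $H$. So this is a comb with integer edge lengths $O(n^2)$. The prices of $s_1,\ldots,s_k$ decrease strictly and lie in $(24,32]$. Let $\ell^+(v)$ be the position of $v$ plus its depth, and $\ell^-(v)$ its position minus its depth. If $u$ has a smaller position than $v$, then
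\begin{equation}\label{dist}
d(u,v)=\ell^+(v)-\ell^-(u).
\end{equation}

Let $B=[k]\times[N]\times[N]$. For $(x,y,z) \in B$ and $S \subseteq [k-1]$, let $R(x,y,z,S)$ be the route whose stops are
\[ s_1,\ldots,s_x,\ v^0_x,\ v^1_y,\ v^2_y,\ v^3_z,\ v^4_z, \]
followed by the $t_j$ with $j \in S$ in increasing order.

\begin{lemma}\label{Cheapest}
At the prices of the table, and with no limit on the stops, the cheapest routes are exactly the routes $R(x,y,z,S)$.
\end{lemma}

\begin{proof}
Take a cheapest route. If a stop is more expensive than the previous one, then by the triangle inequality deleting it lowers the cost. The same is true if it has the same price as the previous one and is a pendant vertex, since then the triangle inequality is strict. So the route stops at some of the $s_i$ in increasing order, then in $L_0,\ldots,L_4$ in this order, and then at some of the $t_i$. It has at most one stop in each of $L_0,L_2,L_4$. The $t_i$ all have the same price, so they too must be visited in increasing order.

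Suppose that there is no stop in $L_h$. Let $u$ be the last stop which is more expensive than the vertices of $L_h$, and let $w$ be the next vertex of the route. Then $w$ has position at least $(h+1)D$. Choose $v \in L_h$, taking $v=v^0_i$ if $h=0$ and $u=s_i$. Then
\[ d(u,v)+d(v,w) \leqslant d(u,w)+2H, \qquad d(v,w) \geqslant D-120n^2>6H, \qquad c(v) \leqslant \tfrac23 c(u). \]
So inserting $v$ changes the cost by at most $c(u)\bigl(2H-\frac13 d(v,w)\bigr)<0$, a contradiction.

Suppose next that $h \in \{1,3\}$ and that there are at least two stops in $L_h$. Let $v,v'$ be the first two, and let $u \in L_{h-1}$ be the stop before them. We have $d(u,v') \leqslant d(u,v)+2\lambda n$ and $c(u) \leqslant 4c(v)$. So deleting $v$ adds at most $160n^2c(v)$ to the payment at $u$, while it saves at least $2Hc(v)=200n^2c(v)$. This is again a contradiction. Hence there is exactly one stop in each $L_h$.

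Let $s_j$ be the last stop among the $s_i$, and let $v^0_x$ be the next stop. If $x<j$, then replacing $v^0_x$ by $v^0_j$ shortens two legs. So $x \geqslant j$. If some $s_i$ with $i \leqslant x$ is not a stop, then it lies on a leg starting at a more expensive station, and inserting it lowers the cost. So the route begins with
\[ s_1,\ldots,s_x,\ v^0_x,\ v^1_i,\ v^2_y,\ v^3_j,\ v^4_z \]
for some $x,i,y,j,z$, and then goes straight to $t$ on fuel of price $1$.

By~\eqref{dist}, the cost of any such route is $E_0(x)+4E_1(i,y)+E_3(j,z)+\ell^+(t)$, where
\begin{align*}
E_0(x) &= \sum_{a<x} c(s_a)+Hc(s_x)-16\,\ell^-(v^0_x), \\
E_h(i,y) &= 4\,\ell^+(v^h_i)+(2-i/\lambda)\,d(v^h_i,v^{h+1}_y)-\ell^-(v^{h+1}_y) \qquad (h=1,3).
\end{align*}
Summing the geometric series, we get
\[ E_0(x)/16 = (x-1)+H(1-\theta^{x-1})+H(1+\theta^{x-1})-(x-H)=3H-1. \]
Also, up to an additive constant which does not depend on $i$ or $y$, $E_h(i,y)$ is equal to
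\[ 8\lambda i+(2-i/\lambda)(4\lambda^2+4\lambda y-2\lambda i)-(8\lambda y-2y^2)=8\lambda^2+2(i-y)^2. \]
So the cost is a constant plus $8(i-y)^2+2(j-z)^2$, and the lemma follows.
\end{proof}

It remains to make the purchase at $v^4_z$ depend on $x$. This is where the limit on the stops is used. The route $R(x,y,z,S)$ has $x+5+|S|$ stops, so it is allowed exactly when $|S| \leqslant k-x$. We call it \textbf{standard} if $S=\{x,\ldots,k-1\}$. A standard route goes from $v^4_z$ directly to $t_x$.

\begin{lemma}\label{Tail}
Suppose that $|S| \leqslant k-x$, and let $g_j$ be the amount that $R(x,y,z,S)$ buys at $t_j$. Then
\begin{equation}\label{tail}
\sum_{j=x}^{k-1}3^j-\sum_{j=1}^{k-1}3^jg_j \geqslant 0,
\end{equation}
with equality if and only if the route is standard.
\end{lemma}

\begin{proof}
Equality for standard routes is clear. In general, the edge $t_it_{i+1}$ contributes $3^j$ to the second sum, where $j$ is the largest element of $S \cap [i]$, and contributes nothing if there is no such element. So it contributes at most $3^i$. If the route is not standard, then some $i$ with $x \leqslant i \leqslant k-1$ is missing from $S$, and the corresponding edge contributes at most $3^{i-1}$. The left hand side of~\eqref{tail} is then at least
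\[ 2 \cdot 3^{i-1}-\sum_{j<x}3^j > \tfrac23 \cdot 3^x-\tfrac12 \cdot 3^x>0. \qedhere \]
\end{proof}

We can now finish the proof. The purchases of $R(x,y,z,S)$ at $s_1,\ldots,s_k$ form the vector $e_1+\cdots+e_{x-1}+He_x$. These $k$ vectors are linearly independent, so on these routes $e_x$ is a linear function of the purchase vector. Hence the left hand side of~\eqref{tail} equals $\widehat c \cdot g(R(x,y,z,S))$ for a fixed vector $\widehat c$.

Put $c^*=c+\eta\,\widehat c$ with $\eta>0$ small. Then $c^*$ is positive. There are finitely many routes, so by Lemmas~\ref{Cheapest} and~\ref{Tail} the cheapest routes with at most $\Delta$ stops at the prices $c^*$ are exactly the standard routes. There is one of these for each $(x,y,z) \in B$.

On $L_1$ and $L_3$, the purchases of the standard route are $d(v^1_y,v^2_y)e_y$ and $d(v^3_z,v^4_z)e_z$. Rescaling coordinates gives $e_y$ and $e_z$. By~\eqref{dist}, its purchases on $L_0$, $L_2$ and $L_4$ are
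\[ \bigl(D+H-\ell^-(v^0_x)+2\lambda y\bigr)e_x, \qquad \bigl(3D+H-\ell^-(v^2_y)+2\lambda z\bigr)e_y, \qquad \bigl(5D-\ell^-(v^4_z)+x\bigr)e_z. \]
Subtracting linear functions of $e_x,e_y,e_z$ and rescaling gives $ye_x$, $ze_y$ and $xe_z$. So $\tau(x,y,z)$ is a linear function of the purchase vector. By Corollary~\ref{Cor}, every linear formulation has size at least $10^{-7}kN^2-1=\Omega(\Delta n^2)$. Together with Lemma~\ref{DPtoLP}, this proves Theorem~\ref{Main}.

\section{Proofs of Theorems~\ref{Sorted} and~\ref{Path}}\label{Others}

Corollary~\ref{Cor} only needs correctness near one price vector. So for Theorem~\ref{Sorted} it is enough to make the entries of that vector distinct, and to compensate by changing the distances.

\begin{proof}[Proof of Theorem~\ref{Sorted}]
Start with the comb, its metric $d$ and the prices $c^*$. Let $\varepsilon>0$ be small. Choose numbers $\varepsilon_u \in (0,\varepsilon)$ such that the prices $c'(u)=(1+\varepsilon_u)c^*(u)$ are distinct, and such that $\varepsilon_{t_i}<\varepsilon_v$ for all $i$ and all $v \in L_4$.

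Call $uv$ a standard leg if some standard route goes from $u$ directly to $v$. No pair is a standard leg in both directions. In the complete undirected graph on $V$, give each standard leg $uv$ the weight $d(u,v)/(1+\varepsilon_u)$, and every other pair $uv$ the weight $d(u,v)+1$. Let $d'$ be the resulting shortest path metric, and let $U$ be at least its diameter. Note that $d' \geqslant d/(1+\varepsilon)$.

We claim that $d'(u,v)=d(u,v)/(1+\varepsilon_u)$ for every standard leg $uv$. Since $d$ is integral and $\varepsilon$ is small, a lighter path from $u$ to $v$ would have to consist of standard legs whose $d$-lengths add up to $d(u,v)$. Its inner vertices would then lie, in order, on the path from $u$ to $v$ in the comb, and so they would be among the $s_i$ and $t_i$. Only the legs $v^0_xv^1_y$ and $v^4_zt_j$ pass through such vertices. In the first case there is no such path, because no standard leg joins an $s_i$ to $v^1_y$. In the second case the path is $v^4_z,t_i,t_{i+1},\ldots,t_j$, which is not lighter by our choice of the $\varepsilon_u$. This proves the claim.

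So each standard route costs the same under $(c',d')$ as under $(c^*,d)$, while the cost of any other route falls by a factor of at most $1+\varepsilon$. For small $\varepsilon$, the cheapest routes with at most $\Delta$ stops are therefore still exactly the standard ones. Their purchase vectors have only had each coordinate $u$ divided by $1+\varepsilon_u$, so Corollary~\ref{Cor} applies at $c'$. The positive price vectors which are ordered in the same way as $c'$ form a neighbourhood of $c'$, and the theorem follows with Lemma~\ref{DPtoLP}.
\end{proof}

On the path, the fees take over the role of the pendant edges.

\begin{proof}[Proof of Theorem~\ref{Path}]
By Lemma~\ref{Routes}, we are looking for a shortest path with at most $\Delta$ arcs, where the arc $uv$ has weight $c(u)d(u,v)+f(u)$. The Bellman--Ford recurrence and Lemma~\ref{DPtoLP} give the upper bounds.

For the lower bounds put $k=\Delta-3$, $N=\lfloor (n-3k)/2 \rfloor$ and $N'=\lceil (n-3k)/2 \rceil$. Name the vertices, from $s$ to $t$,
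\[ s_1,a_1,s_2,a_2,\ldots,s_k,a_k,\ b_1,\ldots,b_N,\ b'_1,\ldots,b'_{N'},\ t_1,\ldots,t_k, \]
and write $\pos(v)=d(s,v)$. Take the prices
\[ c(s_i)=4+1/i, \qquad c(a_i)=3, \qquad c(b_i)=2, \qquad c(b'_i)=c(t_i)=1. \]
Reaching $a_x$ with stops at $s_1,\ldots,s_x$ costs $3\pos(a_x)+E(x)$, where
\[ E(x)=2\sum_{i<x}(1+1/i)+1+1/x \]
is increasing in $x$. Take the positive fees
\[ f(a_x)=E(k)-E(x)+\tfrac12, \qquad f(b_y)=N-y+\tfrac12, \qquad f(b'_z)=N'-z+\tfrac12. \]
The fees at the $s_i$ and $t_i$ are fixed at zero throughout, which can only make the problem easier.

Consider a cheapest route with no limit on the stops. As in Lemma~\ref{Cheapest}, its prices never increase, and a stop with a positive fee never follows a stop of the same price. So it has at most one stop in each of the three groups $\{a_i\}$, $\{b_i\}$ and $\{b'_i\}$. If it had none in some group, then inserting the last vertex of that group would save at least $1$ on fuel for a fee of $\frac12$. So it has exactly one in each, say $a_x$, $b_y$ and $b'_z$.

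If the stop before $a_x$ were $s_j$ with $j>x$, then replacing $a_x$ by $a_j$ would lower the fee and lengthen no leg. As before, it follows that the stops before $a_x$ are $s_1,\ldots,s_x$, and that those after $b'_z$ are the $t_j$ with $j$ in some set $S \subseteq [k-1]$, in increasing order. Every route of this form costs
\[ \bigl(E(x)+f(a_x)\bigr)+\bigl(\pos(b_y)+f(b_y)\bigr)+\bigl(\pos(b'_z)+f(b'_z)\bigr)+\pos(t), \]
which does not depend on $x,y,z$ or $S$. So these are exactly the cheapest routes. Such a route has at most $\Delta$ stops exactly when $|S| \leqslant k-x$.

Extend the purchase vector of each route by the indicator vector of its stops in the three groups. The cost of a route is then the inner product of this vector with the vector of prices and variable fees, and Corollary~\ref{Cor} holds with the same proof. On the routes above, the new coordinates are $e_x,e_y,e_z$. So Lemma~\ref{Tail} again gives a small perturbation, which keeps the prices and variable fees positive, after which only the routes with $S=\{x,\ldots,k-1\}$ are optimal. On the three groups these routes buy
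\[ \bigl(d(a_x,b_1)-1+y\bigr)e_x, \qquad \bigl(d(b_y,b'_1)-1+z\bigr)e_y, \qquad \bigl(d(b'_z,t_1)-1+x\bigr)e_z. \]
So $\tau(x,y,z)$ is a linear function of the extended vector, and every linear formulation has size at least $10^{-7}kNN'-1=\Omega(\Delta n^2)$. Lemma~\ref{DPtoLP} gives the bound for $(\min,+)$ programs.
\end{proof}

\section{Generalisations}

We end with some comments on extensions of these results and on their limits.
\begin{enumerate}
\item For fixed $\varepsilon>0$ and large $n$, Theorem~\ref{Main} holds for all $6 \leqslant \Delta \leqslant (1-\varepsilon)n$, with a constant depending on $\varepsilon$. If $\Delta>n/4$, build the comb for $\Delta'=\lfloor (n-\Delta)/3 \rfloor$ stops and $n-\Delta+\Delta'$ vertices. Then extend the main path backwards from $s_1$ by $\Delta-\Delta'$ unit edges and start the journey at its new end. Give the new vertices prices in $(32,33)$ which decrease strictly towards $s_1$. Every cheapest route stops at all of them and at $s_1$, and the rest of the proof is unchanged.

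\item The factor $\Delta$ in the size of linear formulations is due to the limit on the stops. Without the limit, every network has a formulation of size $O(n^2)$. Indeed, some optimal journey either fills the tank at each stop or buys just enough to reach the next one (see~\cite{KMM}, \cite{Lin} and~\cite[Lemma~3]{PC}). So only $O(n)$ fuel levels matter at each station. Join consecutive levels at a station by an arc for buying fuel. For $d(u,v) \leqslant U$, add an arc from level $d(u,v)$ at $u$ to level $0$ at $v$, and one from level $U$ at $u$ to level $U-d(u,v)$ at $v$. This gives a shortest path problem with $O(n^2)$ arcs.

\item Substituting the arc weights $c(u)d(u,v)$ shows that, for $6 \leqslant \Delta \leqslant n/4$, the polytope of $s$--$t$ paths with at most $\Delta$ arcs in the complete directed graph on $n$ vertices has extension complexity $\Omega(\Delta n^2)$.

\item Some restriction on the algorithm is necessary in Theorem~\ref{Main}. On a comb with a large tank, \eqref{dist} turns a Bellman--Ford round into two sweeps, each of which maintains a lower envelope of lines, much as in the fast algorithms for lot-sizing~\cite{WHK}. This takes $O(\Delta n\log n)$ steps in total, but it branches on the prices. So on our combs branching provably saves a factor of $\Omega(n/\log n)$ over $(\min,+)$ programs.

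\item The prices $c^*$ have many digits, partly because of the powers of $3$ in Lemma~\ref{Tail}. We claim nothing about formulations which are only approximately correct, or only correct for small integer prices.

\item Theorem~\ref{Main} needs pendant edges and Theorem~\ref{Path} needs fees. We do not know the worst-case size of a linear formulation for a path with a finite tank, at most $\Delta$ stops and no fees.
\end{enumerate}

\end{document}
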